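# Applying Reiter's Defaults to Unnamed Individuals in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Default logic has been proposed as a foundation for integrating rules and ontologies. To keep it decidable, defaults are usually applied to named individuals only, whereas Reiter's semantics also applies them to Skolem terms. We determine the complexity of Reiter's semantics for the standard description logics from $\mathcal{ALC}$ to $\mathcal{SHOIN}$ without datatypes. Defaults consist of concepts in one variable, and each existential restriction receives one unary Skolem function. The dividing line is equality. Extension existence is 2EXP-complete from $\mathcal{ALC}$ to $\mathcal{SHI}$, and $\Sigma^1_1$-complete once nominals or a functional role are added. If equality is replaced by a congruence on predicates before Skolemization, nominals become harmless. If in addition the roles subject to number restrictions are not Skolemized, the problem is 2EXP-complete for $\mathcal{SHIF}$ and 3EXP-complete for $\mathcal{SHOIN}$. Under the same two conditions, description logic programs with unary rule predicates and concept or role queries are decidable over all Skolem terms, under five answer set semantics. Over this infinite universe, the strongly well-supported and the FLP semantics cannot be embedded into default logic in any countable language.

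## 1. Introduction

Ontologies in description logics (DLs) can speak about objects that have no name. Nonmonotonic rules can say what is normally the case. A combination of the two ought to be able to say what is normally the case for an unnamed object. The best known decidable combinations give this up. Description logic programs, or dl-programs (Eiter et al., 2008), and DL-safe MKNF knowledge bases (Motik & Rosati, 2010) instantiate their rules with finitely many constants.

Wang, You, Yuan, Shen and Eiter (2011) embedded dl-programs into default logic, and on this basis proposed default logic as a framework for integrating ontologies and rules. Their computational argument assumes that the defaults can be finitely grounded. Default logic itself makes no such assumption. Reiter (1980) Skolemizes the theory and instantiates each default with all ground terms, so that defaults reach the objects whose existence is only implied. Baader and Hollunder (1995) proved this semantics undecidable for a decidable DL, and therefore restricted defaults to named individuals. Their proof uses agreements between chains of attributes, a constructor that the OWL languages do not have. To our knowledge, the status of Reiter's semantics has remained unknown even for $\mathcal{ALC}$.

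In this paper we settle the question for the standard logics between $\mathcal{ALC}$ and $\mathcal{SHOIN}$. Throughout, defaults consist of concepts in one variable, Skolem functions are unary, and datatypes are omitted. It turns out that infinitely many default instances are no obstacle to decidability. The obstacle is that two Skolem terms may denote the same object in one model and different objects in another.

A device of Wang et al. helps to remove this obstacle. To keep equality reasoning out of the rules, they rewrite equality as a congruence on the predicates of the ontology. They need no replacement axioms for functions, because an ontology has no function symbols. If their rewriting is carried out *before* Skolemization, the Skolem functions are left without such axioms. For logics with nominals and no number restrictions, this changes a $\Sigma^1_1$-complete problem into a 2EXP-complete one.

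Our contributions are the following.

- With true equality, extension existence is 2EXP-complete for the standard logics without nominals and number restrictions. It is $\Sigma^1_1$-complete for all the others, and thus as hard as for full first-order default logic.
- With the congruence, it is 2EXP-complete for the standard logics without number restrictions, and $\Sigma^1_1$-complete for all the others.
- With the congruence, and with Skolemization confined to roles that no number restriction counts, it is decidable for every standard logic. It is 3EXP-complete if nominals, inverses and number restrictions are all present, and 2EXP-complete otherwise.
- In this last setting, dl-programs with unary rule predicates and concept or role queries stay decidable when their variables range over all Skolem terms. For one such program, the strongly well-supported and the FLP answer sets are not represented by any countable default theory.

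Section 2 gives the definitions. Section 3 proves decidability, and Section 4 proves undecidability and assembles the classification. Section 5 treats dl-programs. Related work and conclusions follow in Sections 6 and 7. The 2EXP and 3EXP lower bounds are proved in the appendix.

## 2. Preliminaries

### 2.1 Description logics

A *role* is a role name $r$ or its inverse $r^-$, where $(r^-)^-=r$. *Concepts* are built from concept names, $\top$, $\bot$, nominals $\{a\}$ and number restrictions ${\le}nR$, ${\ge}nR$ by means of $\neg,\sqcap,\sqcup,\exists R.$ and $\forall R.$ A *knowledge base* $O$ is a finite set of axioms
$$C\sqsubseteq C',\quad R\sqsubseteq S,\quad \mathrm{Trans}(R),\quad C(a),\quad R(a,b),\quad a\approx b,\quad a\not\approx b .$$
We identify concepts and axioms with their usual first-order translations.

We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions of $O$ and their inverted forms $R^-\sqsubseteq S^-$. A role $R$ is *transitive* if $O$ contains $\mathrm{Trans}(R)$ or $\mathrm{Trans}(R^-)$. As usual, if $S$ occurs in a number restriction, no transitive $T$ may satisfy $T\sqsubseteq^*S$. This is the logic $\mathcal{SHOIN}$. Its satisfiability problem is in NEXP (Tobies, 2001; Pratt-Hartmann, 2005).

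A *standard logic* is obtained from $\mathcal{ALC}$, with concept inclusions and assertions, by adding any of the following: transitivity ($\mathcal S$), role inclusions ($\mathcal H$), nominals ($\mathcal O$), inverses ($\mathcal I$), and number restrictions, either arbitrary ($\mathcal N$) or limited to $n\le1$ ($\mathcal F$). Assertions $a\approx b$ and $a\not\approx b$ are admitted when $\mathcal O$, $\mathcal F$ or $\mathcal N$ is present.

### 2.2 Default logic

A closed *default* has the form $\frac{\alpha:\beta_1,\dots,\beta_k}{\gamma}$ with $k\ge0$. The sentences $\alpha$, $\beta_i$ and $\gamma$ are its *premise*, *justifications* and *conclusion*. Let $D$ be a set of closed defaults and let $W$ and $E$ be sets of sentences. Then $\Gamma(E)$ is the least deductively closed superset of $W$ that contains the conclusion of a default whenever it contains the premise and no $\neg\beta_i$ is in $E$. The set $E$ is an *extension* of $(D,W)$ if $E=\Gamma(E)$. We write $\mathit{Th}$ for deductive closure.

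A *constraint* is a default with conclusion $\bot$ and at least one justification. Adding constraints to a theory only deletes extensions. It deletes exactly those that contain the premise of some constraint and are consistent with each of its justifications.

### 2.3 Open defaults

A *terminological default theory* consists of a knowledge base $O$ and finitely many open defaults
$$\frac{\alpha(x):\beta_1(x),\dots,\beta_k(x)}{\gamma(x)},$$
where $\alpha,\beta_i,\gamma$ are concepts. We assume that at least one individual occurs. A role $R$ is *counted* if $R\sqsubseteq^*S$ or $R\sqsubseteq^*S^-$ for some $S$ occurring in a number restriction of the theory.

**Definition 1 (Skolemization).** Write each inclusion $C\sqsubseteq C'$ as $\forall x\,(\neg C\sqcup C')(x)$. Put these concepts, the asserted concepts and the conclusions of the defaults into negation normal form.

1. The *full Skolemization* replaces each occurrence of $\exists R$ in them by $\exists^fR$, with a new unary function symbol $f$. Here $(\exists^fR.C)(x)$ stands for $R(x,f(x))\wedge C(f(x))$.
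2. The *separated Skolemization* does the same, except that it leaves every subconcept $\exists R.C$ with counted $R$ entirely untouched.

The resulting expressions are *Skolem concepts*. The *Herbrand universe* $\mathit{HU}$ is the set of ground terms over the individuals and the new function symbols. Each open default stands for all its instances over $\mathit{HU}$.

As with Reiter, premises and justifications are not Skolemized. The two Skolemizations coincide when there are no number restrictions. One may also Skolemize ${\ge}nR$ in the full version without affecting any of our results.

Each Skolem function takes the free variable of its existential subformula as its only argument. Skolemizing a prenex form can produce further arguments, and our upper bounds do not cover that convention. The two conventions agree on axioms $A\sqsubseteq\exists R.B$ with $A,B$ concept names or $\top$. These are the only axioms that receive Skolem functions in our lower bounds.

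**Example 1.** Let $O=\{\mathit{Patient}\sqsubseteq\exists\mathit{has}.\mathit{Heart},\ \mathit{Patient}(a)\}$, with the default $\frac{\mathit{Heart}(x):\mathit{Left}(x)}{\mathit{Left}(x)}$. The instance for $a$ yields nothing. After Skolemization $\mathit{Heart}(f(a))$ is entailed, so the only extension contains $(\exists\mathit{has}.\mathit{Left})(a)$.

### 2.4 Two readings of equality

Under *true equality*, $\approx$ is the identity. Under the *congruence reading*, $\approx$ is an ordinary predicate, also inside nominals and number restrictions. It is axiomatized as an equivalence relation that allows replacement in all concept and role names. There is no axiom $x\approx y\supset f(x)\approx f(y)$. This is the result of applying the congruence rewriting of Wang et al. (2011) first and Skolemizing afterwards. If we forget the function symbols of such a structure and factor by $\approx$, we obtain a DL interpretation that satisfies the same function-free formulas.

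We study three problems: whether an extension exists, whether some extension contains a given $Q(a)$ (*credulous reasoning*), and whether every extension does (*skeptical reasoning*). Here $a$ is an individual of the theory, and $Q$ is a concept of the logic at hand whose number restrictions concern counted roles only.

## 3. Translating Default Theories to Tree Automata

In this section, $(D,W)$ is the separated Skolemization of a terminological default theory, and $\approx$ has the congruence reading. The terms of $\mathit{HU}$ form a tree. The difficulty is that each premise and each justification quantifies over all models of an infinite theory, and this theory is itself defined by a fixpoint. We first describe the models as labellings of the tree. We then replace quantification over labellings by local propagation.

### 3.1 Types and frames

Let $\mathit{Sub}$ be the set of subexpressions of the Skolem concepts in $W$ and in the conclusions. An expression without function symbols is regarded as a *leaf* and is not decomposed. For each $C\in\mathit{Sub}$, take a new concept name $Y_C$ and define an ordinary concept $\widehat C$ as follows. Leaves are unchanged, the operation commutes with $\sqcap$ and $\sqcup$, and
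$$\widehat{\forall R.C}=\forall R.Y_C,\qquad \widehat{\exists^fR.C}=\exists R.\widehat C .$$
A Skolem concept need not respect $\approx$. The intended meaning of $Y_C$ is that all congruent elements satisfy $C$.

Let $\widehat O$ consist of the role axioms, role assertions and (in)equalities of $O$, together with
$$Y_C\sqsubseteq\widehat C\quad(C\in\mathit{Sub}),\qquad\qquad \top\sqsubseteq Y_C\quad(\forall x\,C(x)\in W).$$

Concepts are taken in negation normal form. Let $\mathit{cl}$ be the least set that

- contains the concepts of $\widehat O$, the premises, the justifications and the query;
- contains $\{a\}$ for every individual $a$, if any nominal occurs;
- is closed under subconcepts, negation, and the passage from $\forall S.C$ to $\forall T.C$ for $T\sqsubseteq^*S$.

Its size is polynomial. The *type* $\mathit{tp}(e)$ of an element $e$ of a model of $\widehat O$ is the set of members of $\mathit{cl}$ that $e$ satisfies.

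For types $s,s'$ write $s\to_Rs'$ if the following condition holds for both $(s,R,s')$ and $(s',R^-,s)$:

> if $\forall S.C\in s$ and $R\sqsubseteq^*S$, then $s'$ contains $C$, and it contains $\forall T.C$ for each transitive $T$ with $R\sqsubseteq^*T\sqsubseteq^*S$.

This is the usual treatment of transitive roles (Horrocks & Sattler, 1999). It has three properties.

- **(T1)** If $(e,e')$ is an $R$-edge in a model of $\widehat O$, then $\mathit{tp}(e)\to_R\mathit{tp}(e')$.
- **(T2)** If $s\to_Rs'$ and $\forall R.C\in s$, then $C\in s'$.
- **(T3)** The relation $\to_{R^-}$ is the converse of $\to_R$. If $R\sqsubseteq^*S$, then ${\to_R}\subseteq{\to_S}$. If $R$ is transitive, so is $\to_R$.

Only the last claim needs comment. Let $s\to_Rs'\to_Rs''$, $\forall S.C\in s$ and $R\sqsubseteq^*T\sqsubseteq^*S$ with $T$ transitive. The choice $T=R$ is available. Then $\forall T.C\in s'$, and hence both $C$ and $\forall T.C$ are in $s''$. The condition for $R^-$ is symmetric.

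**Definition 2.** The *frame* of a model $\mathcal I$ of $\widehat O$ is the pair $(\Theta,\rho)$, where $\Theta$ is the set of types of its elements and $\rho(a)=\mathit{tp}(a^{\mathcal I})$ for each individual $a$. A set $\mathfrak F$ of frames is *dominating* if for every frame $(\Theta,\rho)$ it contains some $(\Theta',\rho)$ with $\Theta\subseteq\Theta'$.

**Lemma 1.** *Every frame is the frame of a model in which each uncounted role $R$ is interpreted as $\{(e,e')\mid \mathit{tp}(e)\to_R\mathit{tp}(e')\}$.*

**Proof.** Take a model with the given frame and reinterpret the uncounted role names in this way, using the old types. A role is counted iff its inverse is. By (T3), the description is therefore also correct for inverses. By (T1), no edge is lost.

We show by induction on $C$ that each element still satisfies every $C$ in its old type. Concept names, nominals and their negations are unchanged. So are number restrictions, since they concern counted roles. The cases of $\sqcap$ and $\sqcup$ are immediate, and existential restrictions keep their witnesses. For $\forall R.C$, either $R$ is unchanged or (T2) applies. As $\mathit{cl}$ is closed under negation, all types are preserved. Hence the concept inclusions and the assertions still hold.

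Consider $R\sqsubseteq S$. If $S$ is counted, so is $R$, and neither has changed. Otherwise every $R$-edge joins types related by $\to_R$, and is an $S$-edge by (T3). Transitivity axioms concern unchanged roles or follow from (T3). ∎

**Lemma 2.** *Suppose that the input lacks nominals, or inverses, or number restrictions. If $(\Theta_1,\rho)$ and $(\Theta_2,\rho)$ are frames, so is $(\Theta_1\cup\Theta_2,\rho)$.*

**Proof.** Let $\mathcal I_1,\mathcal I_2$ have these frames. Form their disjoint union, interpreting the individuals in $\mathcal I_1$. Without nominals this is the required model.

Otherwise $\mathit{cl}$ contains every $\{a\}$, so $a^{\mathcal I_2}\mapsto a^{\mathcal I_1}$ is a type-preserving bijection between the named elements. Delete the named elements of $\mathcal I_2$. Redirect to their counterparts the edges that entered them from the remaining elements. Then reinterpret the uncounted roles as in Lemma 1.

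Every member of $\Theta_1\cup\Theta_2$ is the old type of some remaining element. By (T1), existential restrictions on uncounted roles therefore have witnesses. If there is a counted role, then no inverses occur, and each element has kept the number and the old types of its successors along each counted role name. Inclusions between counted roles are preserved, and no counted role is transitive. The rest of the proof of Lemma 1 now applies. ∎

**Lemma 3.** *A dominating set of doubly exponential size can be computed in triply exponential time. Under the assumption of Lemma 2, one of singly exponential size can be computed in doubly exponential time.*

**Proof.** A candidate type contains exactly one of $C,\neg C$ for each $C\in\mathit{cl}$. We identify it with the conjunction of its members. A candidate $(\Theta,\rho)$ is a frame iff $\widehat O$ is satisfiable together with $\top\sqsubseteq\bigsqcup\Theta$, the assertions $\rho(a)(a)$, and assertions $s(c_s)$ for $s\in\Theta$ with new individuals $c_s$. This takes doubly exponentially many NEXP tests of exponential size, and yields the set of all frames.

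For the second claim, let $\Theta_\rho$ be the set of all $s$ such that $\widehat O$, the assertions $\rho(a)(a)$ and $s(c)$ are jointly satisfiable, with $c$ new. Each of these tests has polynomial size. By Lemma 2, the pairs $(\Theta_\rho,\rho)$ with $\Theta_\rho\neq\emptyset$ are frames, and they clearly dominate. ∎

### 3.2 Models as labellings

Fix a dominating set $\mathfrak F$. The *term tree* has a root $\varepsilon$, whose children are the individuals. The children of a term $t$ are the terms $f(t)$.

**Definition 3.** The *values* of the root are the members of $\mathfrak F$. The values of a term are the tuples $v=(\Theta,\rho,s,\Phi)$ with $(\Theta,\rho)\in\mathfrak F$, $s\in\Theta$ and $\Phi\subseteq\mathit{Sub}$ such that:

- **(V1)** a leaf is in $\Phi$ iff it is in $s$;
- **(V2)** $Y_C\in s$ implies $C\in\Phi$, and $C\in\Phi$ implies $\widehat C\in s$;
- **(V3)** if $\Phi$ contains a conjunction (disjunction) that is not a leaf, it contains both parts (some part).

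The value $v$ *satisfies* the members of $s\cup\Phi$. Values *fit* along an edge as follows.

- Along $(\varepsilon,a)$: they have the same frame, and the value of $a$ has type $\rho(a)$ and satisfies each $C$ with $C(a)\in W$.
- Along $(t,f(t))$: they have the same frame, and if $\exists^fR.C\in\Phi_t$, then $s_t\to_Rs_{f(t)}$ and $C\in\Phi_{f(t)}$.

A *labelling* gives each node a value so that all edges fit.

A *fact* is a sentence $C(t)$ with $C\in\mathit{cl}\cup\mathit{Sub}$ and $t\in\mathit{HU}$. A labelling satisfies this fact if its value at $t$ satisfies $C$.

**Lemma 4.** *Let $G$ be a finite or infinite set of facts. Then $W\cup G$ is satisfiable iff some labelling satisfies $G$.*

**Proof.** ($\Rightarrow$) Let $\mathfrak A$ be a model. Interpret $Y_C$ as the set of those $e$ such that every $e'\approx e$ satisfies $C$. This set respects $\approx$.

By induction, $C(e)$ implies $\widehat C(e)$. In the case of $\forall R.C$, this holds because everything congruent to an $R$-successor of $e$ is again an $R$-successor of $e$. Hence the quotient of $\mathfrak A$ is a model of $\widehat O$. Choose a member of $\mathfrak F$ that dominates its frame. Label each term with this frame, with its type, and with the members of $\mathit{Sub}$ that it satisfies in $\mathfrak A$. Conditions (V1)–(V3) hold, and the edges fit by (T1).

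($\Leftarrow$) Let $\mathcal I$, with domain $\Delta^{\mathcal I}$, be the model that Lemma 1 provides for the frame of the labelling. Define $\pi:\mathit{HU}\uplus\Delta^{\mathcal I}\to\Delta^{\mathcal I}$ as follows. It is the identity on $\Delta^{\mathcal I}$, it sends an individual $a$ to $a^{\mathcal I}$, and it sends any other term $t$ to some element of type $s_t$.

Let $\mathfrak A$ have domain $\mathit{HU}\uplus\Delta^{\mathcal I}$. Pull back all concept and role names along $\pi$, and put $x\approx y$ iff $\pi(x)=\pi(y)$. Let each term denote itself. Each function symbol $f$ belongs to a single expression $\exists^fR.C$. For $e\in\Delta^{\mathcal I}$, let $f(e)$ be an $R$-successor of $e$ in $\widehat C^{\,\mathcal I}$ if there is one, and $e$ otherwise.

The congruence axioms hold in $\mathfrak A$, and its quotient is $\mathcal I$. So $\mathfrak A$ satisfies $\widehat O$, and $x$ satisfies the same ordinary concepts as $\pi(x)$. For $e\in\Delta^{\mathcal I}$ put $\Phi_e=\{C\in\mathit{Sub}\mid e\in\widehat C^{\,\mathcal I}\}$. Then $\mathit{tp}(e)$ and $\Phi_e$ also obey (V1)–(V3).

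We show by induction on $C$ that $C\in\Phi_x$ implies $\mathfrak A\models C(x)$, for every element $x$.

- Leaves, conjunctions and disjunctions are covered by (V1) and (V3).
- Let $\forall R.C\in\Phi_x$. By (V2), $x$ satisfies $\forall R.Y_C$. So each $R$-successor $y$ satisfies $Y_C$, and $C\in\Phi_y$ by (V2) again.
- Let $\exists^fR.C\in\Phi_x$. If $x\in\Delta^{\mathcal I}$, the choice of $f(x)$ gives $R(x,f(x))$ and $C\in\Phi_{f(x)}$. If $x$ is a term, then $s_x\to_Rs_{f(x)}$ and $C\in\Phi_{f(x)}$. As $R$ is uncounted, $R(x,f(x))$ holds by the choice of $\mathcal I$.

Consequently $\mathfrak A$ satisfies $G$ and the concept assertions of $W$. If $\forall x\,C(x)\in W$, then $Y_C$ holds everywhere, so $C\in\Phi_x$ for all $x$. ∎

This is where the congruence reading is used: $\pi(t)=\pi(t')$ does not force $\pi(f(t))=\pi(f(t'))$.

### 3.3 Extensions by local propagation

For a set $G$ of facts, let $\mathit{Out}(G)$ be the least set of pairs (node, value) closed under two rules.

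- **(P1)** Include $(t,v)$ if $v$ does not satisfy some $C$ with $C(t)\in G$.
- **(P2)** Include $(u,v)$ if $u$ has a neighbour $u'$ such that $(u',v')$ is included for every $v'$ that fits $v$ along the edge between them.

**Lemma 5.** *For $B\in\mathit{cl}$, we have $W\cup G\models B(t)$ iff $(t,v)\in\mathit{Out}(G)$ for every value $v$ that does not satisfy $B$.*

**Proof.** By Lemma 4, applied to $G\cup\{\neg B(t)\}$, it suffices to show that $(u,v)\notin\mathit{Out}(G)$ iff some labelling that satisfies $G$ gives $u$ the value $v$.

The pairs used by no such labelling form a set closed under (P1) and (P2). This proves the "if" part. Conversely, let $(u,v)\notin\mathit{Out}(G)$. By (P2), each neighbour of $u$ has a fitting value outside $\mathit{Out}(G)$. Choose one and continue outwards from $u$. In a tree each node is reached exactly once, so we obtain a labelling. By (P1) it satisfies $G$. ∎

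A *guess* is a map $J:\mathit{HU}\to2^D$. Write $\alpha_d$ and $\gamma_d$ for the premise and conclusion of $d\in D$. Let $G_J$ be the least set of facts that contains $\gamma_d(t)$ whenever $d\in J(t)$ and $W\cup G_J\models\alpha_d(t)$. Put $E_J=\mathit{Th}(W\cup G_J)$. Call $J$ *stable* if, for all $d$ and $t$,
$$d\in J(t)\iff\neg\beta(t)\notin E_J\text{ for every justification }\beta\text{ of }d. \tag{1}$$
For any $E$ we have $\Gamma(E)=E_J$, where $J(t)$ consists of the defaults with no negated justification $\neg\beta(t)$ in $E$. Hence the extensions are exactly the sets $E_J$ with $J$ stable.

The next lemma merges the fixpoint defining $G_J$ with the fixpoint defining entailment.

**Lemma 6.** *$\mathit{Out}(G_J)$ is the least set $Z$ closed under (P2) and the following rule.*

- **(P3)** *Include $(t,v)$ if there is $d\in J(t)$ such that $v$ does not satisfy $\gamma_d$, and $(t,v')$ is included for every $v'$ that does not satisfy $\alpha_d$.*

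**Proof.** By Lemma 5 and the definition of $G_J$, the set $\mathit{Out}(G_J)$ is closed under (P3). So $Z\subseteq\mathit{Out}(G_J)$.

Conversely, let $G$ consist of all $\gamma_d(t)$ such that $d\in J(t)$ and $(t,v')\in Z$ for every $v'$ not satisfying $\alpha_d$. By (P3), $Z$ is closed under (P1) for $G$, so $\mathit{Out}(G)\subseteq Z$. Now if $d\in J(t)$ and $W\cup G\models\alpha_d(t)$, then Lemma 5 gives $\gamma_d(t)\in G$. Thus $G_J\subseteq G$, and $\mathit{Out}(G_J)\subseteq\mathit{Out}(G)\subseteq Z$. ∎

We use the following result of Vardi (1998): nonemptiness of two-way alternating parity automata on infinite $k$-ary trees is decidable in exponential time.

**Theorem 1.** *Let $\mathcal L$ be a standard logic. Under separated Skolemization and the congruence reading, extension existence, credulous reasoning and skeptical reasoning over $\mathcal L$ are*

1. *3EXP-complete if $\mathcal L$ has nominals, inverses and number restrictions;*
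2. *2EXP-complete otherwise.*

*Credulous reasoning is 2EXP-hard already for $\mathcal{ALC}$ and defaults of the form $\frac{\top:A(x)}{A(x)}$.*

**Proof.** Embed the term tree in the full $k$-ary tree, where $k$ bounds the numbers of individuals and of function symbols. Encode a guess $J$ by marking the root and writing at each term $t$ its outermost symbol and $J(t)$. We build an automaton that never leaves the embedded tree and accepts exactly the encodings of stable guesses.

For each value $v$ it has states $\mathit{out}_v$ and $\mathit{in}_v$. At a node $u$, the transition of $\mathit{out}_v$ is
$$\bigvee_{u'\text{ neighbour of }u}\ \bigwedge_{v'\text{ fits }v}(u',\mathit{out}_{v'})\quad\vee\bigvee_{d\in J(u),\ v\not\models\gamma_d}\ \bigwedge_{v'\not\models\alpha_d}(u,\mathit{out}_{v'}),$$
where $J(\varepsilon)=\emptyset$. With neighbours read as directions, this formula depends only on the letter at $u$. The transition of $\mathit{in}_v$ is the dual formula, with $\mathit{in}$ in place of $\mathit{out}$. An infinite path of a run is rejecting iff it enters an $\mathit{out}$ state.

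An accepting run from $(u,\mathit{out}_v)$ is a finite derivation of $(u,v)$ by (P2) and (P3). By Lemma 6, one exists iff $(u,v)\in\mathit{Out}(G_J)$. The $\mathit{in}$ states compute the greatest fixpoint of the dual rules, which is the complement of $\mathit{Out}(G_J)$.

The remaining states sweep down the tree and check the root mark and the outermost symbols. At every term $t$ they also require
$$\bigwedge_\beta\bigvee_{v\models\beta}(t,\mathit{in}_v)\ \text{ for each }d\in J(t),\qquad\bigvee_\beta\bigwedge_{v\models\beta}(t,\mathit{out}_v)\ \text{ for each }d\notin J(t),$$
where $\beta$ ranges over the justifications of $d$. By Lemma 5, this is condition (1). So the automaton is nonempty iff an extension exists.

For credulous reasoning, require in addition $\bigwedge_{v\not\models Q}(a,\mathit{out}_v)$. For the complement of skeptical reasoning, require the dual.

The automaton has size polynomial in $|\mathfrak F|$ and exponential in the input. Lemma 3 and Vardi's theorem give the upper bounds. The lower bounds are proved in Appendix A. ∎

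## 4. Encoding Grids by Equality

We now show that neither assumption of Theorem 1 can be dropped. No single model in our construction needs to contain a grid. Instead, each of infinitely many models joins one pair of neighbouring columns, and the defaults demand that all these models exist.

We use the *recurring tiling problem*. Its input is a finite set of tiles, relations $\mathit{Hor}$ and $\mathit{Ver}$ on it, and a tile $d^*$. It asks for a map $\theta$ from $\mathbb N\times\mathbb N$ to tiles such that, for all $i,j$,
$$(\theta(i,j),\theta(i+1,j))\in\mathit{Hor},\qquad(\theta(i,j),\theta(i,j+1))\in\mathit{Ver},$$
and $\theta(0,j)=d^*$ for infinitely many $j$. This problem is $\Sigma^1_1$-complete (Harel, 1985). We may assume that there are at least two tiles.

**Theorem 2.** *Under full Skolemization, extension existence and credulous reasoning are $\Sigma^1_1$-complete, and skeptical reasoning is $\Pi^1_1$-complete,*

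1. *for $\mathcal{ALC}$ with one axiom $\top\sqsubseteq{\le}1r$, under either reading of equality;*
2. *for $\mathcal{ALC}$ with one nominal, under true equality.*

*The upper bounds hold for every standard logic, under either reading.*

**Proof.** For any finite first-order theory with open defaults, $E=\Gamma(E)$ is an arithmetical condition on $E$. This gives the upper bounds.

*Construction.* Let $c$ range over the integers modulo 3, let $e,e'$ range over $\{0,1,2,*\}$, and let $d,d'$ range over tiles. The knowledge base has individuals $a,o$ and the following axioms.

- **(a)** $\top\sqsubseteq\exists r.N$, with Skolem function $h$, and $M\sqsubseteq\exists r.\top$, with Skolem function $f$.
- **(b)** $S_0(a)$, $\mathit{First}(a)$, $N(a)$, $N(o)$.
- **(c)** $S_c\sqsubseteq C_c$, $\ C_c\sqsubseteq\forall r.C_c$, $\ \mathit{First}\sqsubseteq\forall r.\mathit{First}$, $\ T_{0,d^*}\sqsubseteq\mathit{Good}$, $\ \exists r.\mathit{Good}\sqsubseteq\mathit{Good}$.
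- **(d)** $M\sqcap S_c\sqsubseteq\forall r.\neg S_e$ for $e\ne c+1$.
- **(e)** $T_{c,d}\sqsubseteq\forall r.\neg T_{c,d'}$ for $(d,d')\notin\mathit{Ver}$, and $T_{c,d}\sqsubseteq\forall r.\neg T_{c+1,d'}$ for $(d,d')\notin\mathit{Hor}$.
- **(f)** In case 1, $\top\sqsubseteq{\le}1r$. In case 2, $M\sqsubseteq\forall r.\{o\}$.

Here $S_c$ marks the start of a column of colour $c$, and $M$ joins a column to the next one. There are two kinds of choice defaults,
$$\frac{\top:\neg N(x),\ \neg S_{e'}(x)\ (e'\ne e)}{S_e(x)},\qquad\frac{C_c(x):\neg T_{c,d'}(x)\ (d'\ne d)}{T_{c,d}(x)},$$
and two kinds of constraints,
$$\frac{(S_c\sqcap\neg M)(x):\top}{\bot},\qquad\frac{\mathit{First}(x):\neg\mathit{Good}(x)}{\bot}.$$
Let $W$ be the Skolemized knowledge base, and put $t_{i,j}=h^j(f^i(a))$.

For a set $L$ of ground atoms over the predicates $S_e$ and $T_{c,d}$, define a structure $\mathfrak H_L$ on $\mathit{HU}$. In it, $\approx$ is the identity, $r$ is the graph of $h$, $M$ is empty, and $N$ holds at $a$, $o$ and all terms $h(u)$. The other concept names are interpreted as the least sets satisfying $L$, (b) and (c).

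Every ground atom true in $\mathfrak H_L$ follows from $W\cup L$. The only axioms that could fail in $\mathfrak H_L$ are those of (e), and such a failure makes $W\cup L$ inconsistent. Therefore:

$(\ast)$ If $W\cup L$ is consistent, it entails exactly the ground atoms true in $\mathfrak H_L$.

*From an extension to a tiling.* The structure $\mathfrak H_\emptyset$ is a model of $W$, and every default has a justification. So every extension $E$ is consistent, and has the form $\mathit{Th}(W\cup L)$ for a set $L$ as above. By $(\ast)$, no atom $N(f(u))$ is in $E$. Hence some $S_e(f(u))$ is in $E$ for each $u$, since otherwise a choice default would apply.

Suppose that $S_c(t_{i,0})\in E$. By the first constraint, $M(t_{i,0})$ is consistent with $E$. This atom implies $r(t_{i,0},t_{i+1,0})$, so (d) leaves only the possibility $S_{c+1}(t_{i+1,0})\in E$. By induction, $S_{i\bmod3}(t_{i,0})\in E$ for all $i$.

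It follows that $C_{i\bmod 3}(t_{i,j})\in E$, and so $T_{i\bmod3,\,d}(t_{i,j})\in E$ for some $d$. Let $\theta(i,j)$ be such a $d$, choosing $d^*$ whenever possible. The vertical condition follows from (e).

For the horizontal condition, take a model of $E\cup\{M(t_{i,0})\}$. By (e), it suffices to show that it satisfies $r(t_{i,j},t_{i+1,j})$ for all $j$. This holds for $j=0$.

- In case 1, $r(t_{i,j},t_{i+1,j})$ and $r(t_{i,j},t_{i,j+1})$ give $t_{i,j+1}\approx t_{i+1,j}$. Replacement in $r(t_{i+1,j},t_{i+1,j+1})$ gives the claim for $j+1$.
- In case 2, $t_{i,1}=o=t_{i+1,0}$. Applying $h^j$ gives $t_{i,j+1}=t_{i+1,j}$, and the claim follows.

Finally, the second constraint gives $\mathit{Good}(t_{0,j})\in E$ for every $j$. By $(\ast)$, there is then $j'\ge j$ with $T_{0,d^*}(t_{0,j'})\in E$. Thus $\theta$ is a recurring tiling.

*From a tiling to an extension.* Given a recurring tiling $\theta$, let $L$ consist of

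- $S_{i\bmod3}(t_{i,0})$ for $i\ge1$;
- $S_*(f(u))$ for all other terms of the form $f(u)$;
- $T_{i\bmod3,\,\theta(i,j)}(t_{i,j})$ for all $i,j$.

Then $\mathfrak H_L$ is a model of $E=\mathit{Th}(W\cup L)$. By $(\ast)$, the choice defaults applicable in $E$ have exactly the members of $L$ as conclusions. They can be applied in order, first those for the $S_e$ and then those for the tiles. By recurrence, the second constraint is not applicable.

For the first constraint, we must show that $M(t)$ is consistent with $E$ for each $t=t_{i,0}$. In $\mathfrak H_L$, identify the three terms
$$w(h(t)),\qquad w(f(t)),\qquad w(o)$$
for every word $w$ over $\{f,h\}$. Both functions respect this identification. Interpret each predicate by its image, except that $M$ holds just at $t$ and $\mathit{Good}$ holds everywhere.

The role $r$ is still the graph of $h$. So $L$, (a), (b), (c) and both versions of (f) hold. Axiom (d) holds because the class $\{h(t),f(t),o\}$ belongs to $S_e$ only for $e=(i+1)\bmod 3$.

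For (e), the only identifications between terms carrying tiles are those of $t_{i,j+1}$ with $t_{i+1,j}$. So a tile on the $r$-successor of $t_{k,j}$ comes from one of three terms:

- from $t_{k,j+1}$, where the vertical condition holds;
- from $t_{i+1,j}$ with $k=i$, where the horizontal condition holds;
- from $t_{i,j+2}$ with $k=i+1$, where the colour decreases by one and (e) imposes nothing.

Hence $E$ is an extension.

This proves hardness of extension existence. For credulous and skeptical reasoning, use the queries $\top(a)$ and $\bot(a)$. ∎

**Corollary 3.** *Consider extension existence over a standard logic $\mathcal L$ under full Skolemization.*

1. *With true equality, it is 2EXP-complete if $\mathcal L$ is contained in $\mathcal{SHI}$, and $\Sigma^1_1$-complete otherwise.*
2. *With the congruence reading, it is 2EXP-complete if $\mathcal L$ is contained in $\mathcal{SHOI}$, and $\Sigma^1_1$-complete otherwise.*

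**Proof.** Without number restrictions, full and separated Skolemization coincide. Over $\mathcal{SHI}$, neither the knowledge base nor the defaults mention $\approx$, so both readings give the same consequences without $\approx$. The claims now follow from Theorems 1 and 2. ∎

Table 1 summarizes the classification.

**Table 1.** Complexity of extension existence. All entries are completeness results.

| Logics | True equality, full | Congruence, full | Congruence, separated |
|---|---|---|---|
| $\mathcal{ALC}$ to $\mathcal{SHI}$ | 2EXP | 2EXP | 2EXP |
| $\mathcal{ALCO}$ to $\mathcal{SHOI}$ | $\Sigma^1_1$ | 2EXP | 2EXP |
| $\mathcal{ALCF}$ to $\mathcal{SHIN}$ or $\mathcal{SHON}$ | $\Sigma^1_1$ | $\Sigma^1_1$ | 2EXP |
| $\mathcal{ALCOIF}$ to $\mathcal{SHOIN}$ | $\Sigma^1_1$ | $\Sigma^1_1$ | 3EXP |

## 5. Grounding Dl-programs over Skolem Terms

A *monadic dl-program* consists of a $\mathcal{SHOIN}$ knowledge base and finitely many rules
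$$A\leftarrow B_1,\dots,B_m,\ \mathit{not}\,B_{m+1},\dots,\mathit{not}\,B_n .$$
The head $A$ is an atom over a unary *rule predicate*, and rule predicates do not occur in the knowledge base. Each $B_i$ is such an atom or a *dl-atom*
$$\mathit{DL}[S_1\,\mathit{op}_1\,p_1,\dots,S_k\,\mathit{op}_k\,p_k;\,Q](\vec t\,).$$
Here the $S_i$ are concepts, the $p_i$ are rule predicates, $\mathit{op}_i\in\{\oplus,\odot,\ominus\}$, and $Q$ is a concept or a role. Rules may have any number of variables, and no safety condition is imposed.

Let $W$ be the separated Skolemization of the knowledge base, under the congruence reading. Number restrictions in dl-atoms are taken into account when determining the counted roles. Rules are instantiated over $\mathit{HU}$, and $\mathit{HB}$ is the set of ground atoms over rule predicates.

An *interpretation* is a set $I\subseteq\mathit{HB}$. It satisfies the dl-atom above if $Q(\vec t\,)$ follows from $W$ and the following facts, for each $i$ and $u\in\mathit{HU}$:

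- $S_i(u)$, if $\mathit{op}_i=\oplus$ and $p_i(u)\in I$;
- $\neg S_i(u)$, if $\mathit{op}_i=\odot$ and $p_i(u)\in I$;
- $\neg S_i(u)$, if $\mathit{op}_i=\ominus$ and $p_i(u)\notin I$.

We consider the weak and strong semantics (Eiter et al., 2008), the two well-supported semantics (Shen, 2011), and the FLP semantics (Eiter et al., 2005). For $I'\subseteq I$, a ground rule *fires at* $(I',I)$ under the following conditions.

- *Weak:* its positive ordinary atoms hold in $I'$, and its other body literals hold in $I$.
- *Strong:* its positive ordinary atoms and positive monotonic dl-atoms hold in $I'$, and its other body literals hold in $I$. A ground dl-atom is *monotonic* if its truth is preserved when the interpretation grows.
- *Weakly well-supported:* its positive body literals hold in every $F$ with $I'\subseteq F\subseteq I$, and its negative ones hold in $I$.
- *Strongly well-supported:* its body holds in every $F$ with $I'\subseteq F\subseteq I$.
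- *FLP:* its body holds in $I'$ and in $I$.

Call $I'$ *closed in* $I$ if it contains the heads of all rules firing at $(I',I)$. An *answer set* is a model $I$ of the rules such that no proper subset is closed in $I$. When $\mathit{HB}$ is finite, these are the usual notions. When it is infinite, the well-supported semantics are thereby read as least fixpoints, which may take more than $\omega$ steps to reach.

### 5.1 Decidability

**Theorem 4.** *Under each of the five semantics, it is decidable whether a monadic dl-program has an answer set, and whether a given ground atom belongs to some or to all answer sets.*

**Proof.** The monadic second-order theory of the full $k$-ary tree is decidable (Rabin, 1969), and the term tree is definable in that tree. An interpretation is a tuple of sets of nodes, one for each rule predicate. A labelling is a tuple of sets of nodes, one for each value, subject to first-order conditions.

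Add the concepts of the dl-atoms to $\mathit{cl}$. By Lemma 4, $I$ satisfies a dl-atom with concept query $Q(x)$ iff every labelling that satisfies the input facts satisfies $Q$ at $x$. This is a monadic second-order formula in $I$ and $x$.

A role query reduces to a concept query. For a new concept name $X$,
$$W\cup G\models R(t,t')\iff W\cup G\cup\{X(t')\}\models(\exists R.X)(t).$$
For the direction from right to left, interpret $X$ as the congruence class of $t'$.

Monotonicity of a dl-atom, firing, closedness and being an answer set are obtained from these formulas by quantifying over nodes and interpretations. So each of the three questions is expressed by a computable sentence. ∎

### 5.2 A limit to embeddings into default logic

Wang et al. (2011) asked whether the strongly well-supported semantics can be embedded into default logic. Their question concerns finite ground programs, which we do not treat here. Over Skolem terms the answer is negative. This holds even if the translation may be noncomputable and nonmodular, use new symbols, and produce many extensions for one answer set.

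**Theorem 5.** *There is a monadic dl-program over $\mathcal{ALC}$ whose strongly well-supported and FLP answer sets coincide, and which has the following property. For no default theory in a countable language is $\{E\cap\mathit{HB}\mid E\text{ is an extension}\}$ the set of these answer sets.*

**Proof.** The knowledge base has one individual $a$ and the axioms
$$\top\sqsubseteq\exists r.\top,\qquad\top\sqsubseteq\exists s.\top,\qquad\exists r.(S\sqcap\neg S')\sqsubseteq B,\qquad\exists s.B\sqsubseteq B .$$
Let $f$ and $g$ be the Skolem functions of the first two axioms. The rules are
$$\begin{aligned}
p(x)&\leftarrow\mathit{not}\,p'(x), & q(x)&\leftarrow\mathit{not}\,\mathit{DL}[S\oplus p,\ S'\ominus q;\,B](x),\\
p'(x)&\leftarrow\mathit{not}\,p(x), & z(a)&\leftarrow\mathit{not}\,q(a),\ \mathit{not}\,z(a).
\end{aligned}$$

Call the terms $f(g^i(t))$, $i\ge0$, the *offspring* of $t$. An interpretation $I$ satisfies the dl-atom at $t$ iff $t$ has an offspring $u$ with $p(u)\in I$ and $q(u)\notin I$. The "if" part follows from the axioms. For the converse, take the structure on $\mathit{HU}$ with only the Skolem edges. Interpret $S$ by $p$, $S'$ by $q$, and $B$ as the set of terms with such an offspring.

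For $X\subseteq\mathit{HU}$, let $\mathit{wf}(X)$ be the least set that contains $t$ whenever it contains all offspring of $t$ that lie in $X$. Put
$$I_X=\{p(t)\mid t\in X\}\cup\{p'(t)\mid t\notin X\}\cup\{q(t)\mid t\in\mathit{wf}(X)\}.$$
We claim that, under both semantics, the answer sets are the $I_X$ with $a\in\mathit{wf}(X)$.

Let $I$ be an answer set. A rule firing at $(I',I)$ has a body that is true in both $I'$ and $I$. So each atom of $I$ is the head of a rule whose body is true in $I$, since otherwise deleting that atom would leave a closed set. Consequently $I$ contains exactly one of $p(t),p'(t)$ for each $t$, contains no $z$-atom, and contains $q(a)$. Let $X=\{t\mid p(t)\in I\}$. As $I$ is a model, $I_X\subseteq I$. Moreover $I_X$ is closed in $I$, because a $q$-rule whose body is true in $I_X$ has its head in $I_X$. Hence $I=I_X$.

Conversely, if $a\in\mathit{wf}(X)$, then $I_X$ is a model. A closed $I'\subseteq I_X$ contains all the $p$- and $p'$-atoms of $I_X$. Suppose that it contains $q(u)$ for every offspring $u\in X$ of $t$. Then the rule for $q(t)$ has a true body in every $F$ between $I'$ and $I_X$, so $q(t)\in I'$. Thus $I'=I_X$, and the claim is proved.

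Now consider a default theory in a countable language, and give the space of sets of sentences the product topology. By compactness, $\varphi\in\Gamma(E)$ iff $\varphi$ has a finite derivation by defaults none of whose negated justifications lie in $E$. This is an open condition on $E$. Hence the set of extensions is Borel. Its image under the continuous map $E\mapsto\{t\mid p(t)\in E\}$ is analytic. If the theory represented the answer sets, then $\{X\mid a\in\mathit{wf}(X)\}$ would be analytic.

Encode the empty sequence by $a$. If $t$ encodes a sequence $\sigma$ of natural numbers, encode $\sigma i$ by $f(g^i(t))$. This maps each tree $T$ on $\mathbb N$ continuously to a set $X_T$, and $a\in\mathit{wf}(X_T)$ iff $T$ has no infinite branch. The well-founded trees would therefore form an analytic set. But this set is complete coanalytic, and hence not analytic (Kechris, 1995). ∎

## 6. Related Work

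### 6.1 Defaults and unnamed individuals

The closest work is that of Baader and Hollunder (1995). Their undecidability result concerns a logic that they call $\mathcal{ALCF}$, which has agreements between attribute chains. Theorem 2 needs no agreements and determines the degree of undecidability. Their decidability result concerns named individuals only.

They also observed that Skolemization makes conclusions depend on how the knowledge base is written, and our results do not remove that dependence. Lifschitz (1990) gave a semantics for open defaults without Skolem functions. Circumscribed DLs (Bonatti, Lutz, & Wolter, 2009) and the free defaults of Sengupta, Hitzler and Janowicz (2014) reach unnamed objects through preferences on models. Bozzato, Eiter and Serafini (2021) study exceptions in $\textit{DL-Lite}_{\mathcal R}$ in the presence of Skolem terms. None of these computes Reiter's extensions.

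The congruence reading comes from Wang et al. (2011), who used it to make a translation of finite programs faithful. Axiomatizing equality before Skolemization is also customary for the Skolem chase (Cuenca Grau et al., 2013).

### 6.2 Stable models over infinite trees

Eiter and Šimkus (2009) used two-way automata for answer set programs with unary function symbols. Gottlob, Hernich, Kupke and Lukasiewicz (2021) proved decidability for guarded existential rules under stable models. In both settings a rule body is evaluated in a single interpretation. A premise or justification, in contrast, refers to all models of a disjunctive theory, and Lemmas 4–6 bridge this difference. Lemma 5 rests on Freuder's (1982) observation that arc consistency is complete for tree-shaped constraint networks. The descriptive complexity of stable models of unrestricted programs was analysed by Marek, Nerode and Remmel (1994).

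### 6.3 Techniques for the lower bounds

In Appendix A, each model selects one tape position and checks it. Similar checks appear in the lower bounds for conservative extensions (Ghilardi, Lutz, & Wolter, 2006) and for DLs with global roles (Artale, Lutz, & Toman, 2007). The use of a nominal, a counter and inverse functionality to obtain exponentially many unique objects goes back to Tobies (2001).

## 7. Conclusion

For one-variable concept defaults and unary Skolem functions, Reiter's default logic over a standard DL is decidable exactly when the logic has neither nominals nor number restrictions. Treating equality as a congruence restores decidability for nominals. Leaving counted roles unskolemized then extends it to all of $\mathcal{SHOIN}$. Default logic can therefore serve as a decidable framework for ontologies without finite grounding, although it then cannot capture every semantics of dl-programs.

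We have not treated Skolem functions of higher arity or defaults with role conclusions. Theorem 4 gives no elementary bound, and the exact complexity of monadic dl-programs over Skolem terms remains open.

## Appendix A. Proof of Theorem 1 (continued)

We use alternating Turing machines that start on a blank tape and halt on every computation path. Each non-halting configuration has two successors, numbered 0 and 1. A configuration is a word of length $N\ge4$ over an alphabet $\Lambda$. It contains one head symbol $(q,\sigma)$, and it begins and ends with a marker $\#$ that the head never visits. The initial configuration is $\#(q_0,\square)\square\cdots\square\#$.

There are maps $\delta_0,\delta_1:\Lambda^3\to\Lambda$ that compute each symbol of the respective successor from the window of three symbols around its position. We take $\delta_b(\cdot,\#,\cdot)=\#$.

Given such a machine and $n$ in unary, acceptance is 2EXP-hard for $N=2^n$, and 3EXP-hard for $N=2^n\cdot2^{2^n}$. This follows from the correspondence between alternating space and deterministic time (Chandra, Kozen, & Stockmeyer, 1981), since an input can be compiled into the machine.

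Both lower bounds use the same reduction. They differ only in the device that measures the distance $N$.

**Definition 4.** A *ruler of length* $N$ is a separated Skolemization $(D_0,W_0)$ whose defaults have no justifications, together with Boolean concepts $\mathit{Last}$ and $\mathit{Hit}$. It contains $A(a)$ and $A\sqsubseteq\exists r_b.A$ for $b=0,1$, and the Skolem functions $f_0,f_1$ of these axioms are its only function symbols. The terms built on $a$ are called *nodes*, and $|t|$ is the depth of the node $t$, with $|a|=0$. We require a set $G_0$ of ground conclusions, all derivable from $W_0$ by $D_0$, with the following properties.

- **(R1)** Every model of $W_0\cup G_0$ has a *phase* $x<N$. This means that a node $t$ satisfies $\mathit{Last}$ iff $|t|\equiv-1$, and $\mathit{Hit}$ iff $|t|\equiv x\pmod N$.
- **(R2)** For each $x<N$ there is a model $\mathfrak A_x$ of $W_0\cup G_0$ with phase $x$. In it, $\approx$ is the identity, distinct terms denote distinct elements, and $f_b(t)$ is the only $r_b$-successor of a node $t$.
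- **(R3)** If a ground instance of a default in $D_0$ has its conclusion outside $G_0$, then its premise is false in some $\mathfrak A_x$.

**Lemma 7.** *Given a ruler of length $N$ and a machine with configurations of length $N$, one can add in polynomial time $\mathcal{ALC}$ axioms and defaults of the form $\frac{\top:T(x)}{T(x)}$ so that the machine accepts iff some extension contains $Q(a)$. No Skolem function is added.*

**Proof.** A *label* is a pair $\ell=(w,m)$ with $w\in\Lambda^3$ and $m\subseteq\{0,1\}$. If the middle symbol $w_2$ is a head symbol with state $q$, we require one of the following:

- $q$ is accepting and $m=\emptyset$;
- $q$ is existential and $|m|=1$;
- $q$ is universal and $|m|=2$.

A label $(w',m')$ *follows* $(w,m)$ if $m'=m$ and $w'_1w'_2=w_2w_3$.

For each label $\ell$, add a concept name $T_\ell$ and the default $\frac{\top:T_\ell(x)}{T_\ell(x)}$. Declare these names pairwise disjoint. Let $[\sigma]$ be the disjunction of the $T_\ell$ with middle symbol $\sigma$. For $w\in\Lambda^3$, let $T_{\ell,w}$ be $T_\ell$ if the window of $\ell$ is $w$, and $T_\ell\sqcap\neg\mathit{Hit}$ otherwise.

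Add the following axioms, for all $w$, all labels $\ell$ with second component $m$, and all $\ell'$ that follow $\ell$:
$$\begin{aligned}
\neg\mathit{Last}\sqcap T_{\ell,w}\sqcap\exists r_0.(T_{\ell'}\sqcap U_w)&\sqsubseteq U_w,\\
\mathit{Last}\sqcap T_{\ell,w}\sqcap\mathop{\sqcap}_{b\in m}\exists r_b.\bigsqcup_{w'_2=\delta_b(w)}U_{w'}&\sqsubseteq U_w,\\
(\mathit{Last}\sqcap[\#])\sqcup(\neg\mathit{Last}\sqcap[\square]\sqcap\exists r_0.Z)&\sqsubseteq Z,\\
\Big(\bigsqcup_wU_w\Big)\sqcap[\#]\sqcap\exists r_0.([(q_0,\square)]\sqcap\exists r_0.Z)&\sqsubseteq Q.
\end{aligned}$$
Existential restrictions occur only on the left, so nothing is Skolemized.

*The extensions.* For a partial map $\lambda$ from $\mathit{HU}$ to labels, let $E_\lambda$ be the theory generated by all the axioms, $G_0$, and the atoms $T_{\lambda(t)}(t)$. Each $\mathfrak A_x$ expands to a model $\mathfrak A_{x,\lambda}$ of $E_\lambda$, in which the new concept names are interpreted as least sets. So $E_\lambda$ is consistent, and by (R3) it is closed under $D_0$.

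An inconsistent $E$ has $\Gamma(E)=E_\emptyset$ and is therefore not an extension. By disjointness, every extension is thus some $E_\lambda$. The map $\lambda$ is total, since at an unlabelled term a further default would apply. Conversely, every total $\lambda$ gives an extension.

We have $Q(a)\in E_\lambda$ iff $Q(a)$ holds in every $\mathfrak A_{x,\lambda}$. Indeed, its truth in $\mathfrak A_{x,\lambda}$ is witnessed by a finite derivation on the nodes. The same derivation is valid in every model of $E_\lambda$ with phase $x$, and by (R1) every model has a phase.

*The computation.* A *block* is a sequence $t,f_0(t),\dots,f_0^{N-1}(t)$ of nodes with $|t|\equiv0\pmod N$. It *spells* the word formed by the middle symbols of its labels. Its $b$*-child* is the block that starts at $f_b(f_0^{N-1}(t))$. In $\mathfrak A_{x,\lambda}$, the atom $U_w$ is derived at the start of a block iff

1. each label after the first follows the preceding one, so that all have the same set $m$;
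2. the window at position $x$ is $w$;
3. for each $b\in m$, some $U_{w'}$ with $w'_2=\delta_b(w)$ has been derived at the start of the $b$-child.

Suppose that $Q(a)$ holds for all $x$. The first block then spells the initial configuration. The blocks reached from it through the sets $m$ form a tree that does not depend on $x$. This tree is finite, because a derivation visits all of it.

If one of these blocks spells a configuration, its set $m$ is appropriate for the state, by the definition of labels. By condition 1, its windows at the inner positions are the true ones. At the two ends, $\delta_b$ gives $\#$ in any case. Conditions 2 and 3, taken for all $x$, show that for $b\in m$ the $b$-child spells the $b$-th successor. So the tree is an accepting computation.

Conversely, write an accepting computation on the blocks, padding the outermost windows with $\#$. Label all other terms arbitrarily. Then $Q(a)$ is derived in every phase. ∎

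**Lemma 8.** *In time polynomial in $n$, one can construct*

1. *an $\mathcal{ALC}$ ruler of length $2^n$ without defaults;*
2. *an $\mathcal{ALCOIF}$ ruler of length $2^n\cdot2^{2^n}$.*

**Proof.** To *copy $C$ to $C'$ along $R$ under $F$* means to add
$$F\sqcap C\sqsubseteq\forall R.C',\qquad F\sqcap\neg C\sqsubseteq\forall R.\neg C'.$$
Unless stated otherwise, $F$ is $\top$ and we copy along both $r_0$ and $r_1$.

(1) The names $B_1,\dots,B_n$ hold a binary counter. Assert $\neg B_i(a)$, and increment the counter by copying $B_i\mathbin{\mathrm{xor}}(B_1\sqcap\dots\sqcap B_{i-1})$ to $B_i$. Copy each of the further names $X_1,\dots,X_n$ to itself. Let $\mathit{Last}_0$ be the conjunction of all $B_i$, and let $\mathit{Hit}_0$ be the conjunction of all $B_i\leftrightarrow X_i$. With these two concepts we have a ruler. The phase is the number encoded by the $X_i$ at $a$, and $\mathfrak A_x$ is the evident structure on $\mathit{HU}$.

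(2) We extend the first ruler. Put $k=2^n$, and write the depth of a node as $qk+i$ with $0\le i<k$. A *segment* is a path of $k$ nodes with the same $q$. Let $\mathit{First}_0$ be the conjunction of all $\neg B_i$.

*A long counter.* We make $K$ hold at depth $qk+i$ iff bit $i$ of $q$ is 1, where bit 0 is the least significant. Let $G_0$ be the corresponding set of literals $K(t)$ and $\neg K(t)$ on the nodes.

Add $\mathit{First}_0\sqsubseteq\mathit{Carry}$, and copy $\mathit{Carry}\sqcap K$ to $\mathit{Carry}$ under $\neg\mathit{Last}_0$. Assert $\neg\mathit{Msg}(a)$. Copy $K\mathbin{\mathrm{xor}}\mathit{Carry}$ to $\mathit{Msg}$ under $\mathit{Hit}_0$, and copy $\mathit{Msg}$ to itself under $\neg\mathit{Hit}_0$. The defaults are
$$\frac{(A\sqcap(\neg\mathit{Hit}_0\sqcup\mathit{Msg}))(x):}{K(x)},\qquad\frac{(A\sqcap(\neg\mathit{Hit}_0\sqcup\neg\mathit{Msg}))(x):}{\neg K(x)}.$$

Suppose that the literals of $G_0$ have been derived at all proper ancestors of a node $t$ of depth $qk+i$. Consider a model of these literals and the axioms in which $t$ satisfies $\mathit{Hit}_0$. If $q=0$, no proper ancestor satisfies $\mathit{Hit}_0$, so $\mathit{Msg}(t)$ is false. If $q>0$, then $\mathit{Msg}(t)$ has the value of $K\mathbin{\mathrm{xor}}\mathit{Carry}$ at the ancestor $k$ steps above. This is bit $i$ of $(q-1)+1$. In both cases the appropriate default applies. By induction, all of $G_0$ is derivable.

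*A long phase.* With new roles $u$ and $e$, add
$$\top\sqsubseteq\exists u.\mathit{Reg}\sqcap{\le}1u\sqcap{\le}1e^-,\qquad\mathit{Reg}\sqcap\neg\mathit{Last}_0\sqsubseteq\exists e.\mathit{Reg},\qquad\mathit{Reg}\sqcap\mathit{Last}_0\sqsubseteq\{o\}.$$
Increment the $B$-counter along $e$. Copy each $B_i$, and a new name $Y$, to itself along $u$. Both new roles are counted, so they are not Skolemized.

Any two instances of $\mathit{Reg}$ with the same counter value are congruent. For the value $k-1$ this follows from the nominal. For smaller values it follows by downward induction, using ${\le}1e^-$. Hence, in each model, the truth of $Y$ at an element depends only on its counter value. So $Y$ encodes a number $y<2^k$, whose bit $i$ is the truth value of $Y$ at counter value $i$.

*Comparison.* Let $\mathit{Same}$ abbreviate $\mathit{Agree}\sqcap(K\leftrightarrow Y)$. Add
$$\mathit{First}_0\sqsubseteq\mathit{Agree},\qquad\mathit{Last}_0\sqsubseteq(\mathit{Eq}\leftrightarrow\mathit{Same}).$$
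Under $\neg\mathit{Last}_0$, copy $\mathit{Same}$ to $\mathit{Agree}$, and copy $\mathit{Eq}$ to itself. Given $G_0$, the concept $\mathit{Eq}$ holds on a segment iff $q\equiv y\pmod{2^k}$. Define
$$\mathit{Hit}=\mathit{Hit}_0\sqcap\mathit{Eq},\qquad\mathit{Last}=\mathit{Last}_0\sqcap\mathit{Carry}\sqcap K .$$
Then (R1) holds with phase $x=yk+x_0$, where $x_0$ is the phase of the first ruler.

*The models.* For $x=yk+x_0$, let the domain of $\mathfrak A_x$ consist of $\mathit{HU}$ and $k-1$ new elements. Terms denote themselves, and the functions are arbitrary on the new elements.

- The new elements and $o$ form $\mathit{Reg}$. They are arranged in an $e$-chain with counter values $0,\dots,k-1$, ending in $o$. The other terms built on $o$ have counter value 0.
- Every element has a $u$-edge to the member of $\mathit{Reg}$ with its counter value, and $Y$ is determined by $y$.
- The concept $A$ holds just on the nodes, and the only $r_b$-edges are $(t,f_b(t))$ for nodes $t$. On the nodes, the remaining names take the values described above, with the $X_i$ encoding $x_0$.
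- Elsewhere, $\mathit{Carry}$, $\mathit{Agree}$ and $\mathit{Eq}$ are true, $K$ agrees with $Y$, and $\mathit{Msg}$ and the $X_i$ are false.

This gives (R2). For (R3), both premises are false at terms that are not nodes. At a node $t$, the premise of the default with the wrong conclusion is false in $\mathfrak A_x$ whenever $x\equiv|t|\pmod k$. ∎

Lemmas 7 and 8 give the lower bounds for credulous reasoning, including the last claim of Theorem 1.

For extension existence, add $\mathit{Root}(a)$ and the constraint $\frac{\mathit{Root}(x):\neg Q(x)}{\bot}$. By (R2), $\mathit{Root}(t)$ is entailed only for $t=a$. So exactly the extensions containing $Q(a)$ remain.

All these extensions are consistent. Hence $\bot(a)$ is a skeptical consequence iff none remains. Since 2EXP and 3EXP are closed under complement, this completes the proof of Theorem 1. ∎
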